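# Optimal recovery of transport data from Lanczos coefficients for spectral functions analytic in a cone

Claude

*Autonomous unpublished manuscript*

**Abstract.** The recursion method extracts transport data from finitely many Lanczos coefficients. When these grow linearly, its error bounds can decay as slowly as $1/\mathrm{poly}(\log n)$, which has been read as a sign that the inverse problem is exponentially hard. We determine the best accuracy available to any method. We consider spectral functions $|\omega|^\rho e^{-Q+h}$ with $|\rho|<1$, where $Q$ is a known potential of growth exponent $p$ and $h$ is an unknown even function, bounded and analytic in a double cone of half-angle $\theta<\pi/2$ and in a disk about the origin. For $p>\pi/(\pi+2\theta)$, exact knowledge of $n$ coefficients determines $\rho$ and the low-frequency amplitude up to a stretched-exponential error. We compute both the exponent and the constant, using a partly screened Coulomb gas. For linearly growing coefficients the optimal error is $\exp[-\Theta(n^{2\theta/(\pi+2\theta)})]$. We also allow hydrodynamic tails, by replacing analyticity at the origin with a Hölder condition of order $s\le2$. For known $\rho$, analytic $Q$ and linear growth, the optimal error is then $\Theta(n^{-2s\theta/\pi})$.

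## I. Introduction

Computing a transport coefficient from operator dynamics always involves an extrapolation. The Lanczos algorithm supplies finitely many numbers $b_0,\dots,b_{n-1}$, which describe short times. Transport is encoded in the opposite limit, through the low-frequency behavior of the spectral function,
$$\Phi(\omega)\sim \mathcal D\,|\omega|^{\rho},\qquad \omega\to0 .$$
The exponent $\rho$ identifies the type of transport, and the amplitude $\mathcal D$ gives the diffusion constant or its anomalous analogue.

Lunt, Kriecherbauer, McLaughlin and von Keyserlingk [1] made this extrapolation rigorous. They write $\Phi/2\pi=|\omega|^\rho e^{-Q}$, with $Q$ growing like $|\omega|^p$ and analytic in the union of a double cone and a disk. Their *spectral bootstrap* then converges to $\mathcal D$. The operator growth hypothesis [2] predicts $p=1$ for chaotic systems, and there their error bound is only $1/\mathrm{poly}(\log n)$ when $\rho\neq0$. They relate this to a confinement transition in a Coulomb gas and to the onset of indeterminacy in the moment problem, both located at $p=1$. They conclude that recovery is exponentially hard for chaotic systems.

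In Ref. [1] the cone is a technical requirement of the steepest descent analysis. But it is also information about $\Phi$, and the bootstrap does not use its angle. This suggests a question. *Given analyticity in the cone, how accurately do $n$ Lanczos coefficients determine $\rho$ and $\mathcal D$, if arbitrary post-processing is allowed?*

We answer this with matching upper and lower bounds, for $|\rho|<1$ and for potentials within a bounded analytic perturbation of a known one. The optimal accuracy is far better than the bounds of Ref. [1], and nothing special happens at $p=1$.

### A. Relation to previous work

The closest results are the error bounds of Ref. [1] and those of Pinna, Lunt and von Keyserlingk [3], which range from $1/\mathrm{poly}(n)$ to $1/\mathrm{poly}(\log n)$. Both works analyze particular ways of completing the continued fraction. Later Riemann–Hilbert work [4] concerns the forward problem, from $\Phi$ to $b_n$. Positivity bounds [5] constrain smeared spectral functions rather than point values.

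It is well known that conformal maps accelerate truncated series. Costin and Dunne [6] prove optimality for reconstructing a function from its own Taylor coefficients. Predescu [7] uses analyticity in time to obtain smeared spectral data. Do and Dao [8] find the exact geometric rate for recovering a Gaussian mixture from moments. In our problem the data are moments, the analyticity is in frequency, and the target is a point singularity. We know of no earlier minimax rate for this problem.

Several of our tools are borrowed. Producing an extremal Blaschke product from the Borsuk–Ulam theorem is due to Fisher and Micchelli [9], and zero counting is standard in optimal recovery [10]. Mixed Green and logarithmic equilibrium problems were introduced for Padé approximation of orthogonal expansions [11]. We build equilibrium measures by superposition, as Buyarov and Rakhmanov did [12]. Our map $J$ is a form of the map used by Claeys and Romano [13]. The series in Corollary 2 is of the type known from quasianalyticity in sectors [14].

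## II. Synopsis

### A. A new time scale

Let $\theta$ be the half-angle of the cone, and let $\beta_k$ be the bandwidth at level $k$, which satisfies $\beta_k\sim2b_k$ in the setting of Ref. [1]. Our results are governed by
$$\boxed{\;T_n=\Big(\sum_{k=1}^n\beta_k^{-\nu}\Big)^{1/\nu},\qquad \nu=\frac{\pi}{\pi+2\theta}\in(\tfrac12,1).\;}$$
Setting $\nu=1$ would give Carleman's sum, which is the time needed to cross $n$ sites of the Lanczos chain. That sum sets the resolution of the spectral bootstrap, and it is of order $\log n$ when $\beta_k\asymp k$. The cone replaces this $\ell^1$ norm of the hopping times by an $\ell^\nu$ quasi-norm, giving $T_n\asymp n^{2\theta/\pi}$.

For $\beta_k\asymp k$, and under the assumptions of Sec. III, the comparison is as follows.

| Setting | Spectral bootstrap [1] | Optimal error |
|---|---|---|
| Cone and disk, $\rho=0$ | $1/\mathrm{poly}(n)$ | $\exp[-\Theta(n^{2\theta/(\pi+2\theta)})]$ |
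| Cone and disk, $\rho\ne0$ | $1/\mathrm{poly}(\log n)$ | the same, even if $\rho$ is unknown |
| Cone, tail of order $s$ | $1/\mathrm{poly}(\log n)$, conjectured | $\Theta(n^{-2s\theta/\pi})$ |

In the first two rows, accuracy $\epsilon$ requires only $n\asymp(\log1/\epsilon)^{1+\pi/(2\theta)}$ coefficients.

### B. Limitations and future directions

Like Ref. [1], we assume analyticity and do not derive it from a Hamiltonian. The data are exact, and the cone and reference potential are known. The results are asymptotic, and we have not tested them numerically. Our lower bounds concern $\mathcal D$; for $\rho$ alone we prove only the upper bound. Natural next steps are to treat noisy coefficients and an unknown angle.

### C. Reader's guide

Section III states the assumptions, Sec. IV introduces the Coulomb gas, and Secs. V and VI give the main theorems. All proofs are in the Supplemental Material.

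## III. Statement of assumptions on the spectral function

For a self-adjoint initial operator $O$, let $\Phi$ be the Fourier transform of $(O|O(t))$, assumed even. Its Lanczos coefficients are the recurrence coefficients of the weight $\Phi/2\pi$, with $b_0^2=\int\Phi/2\pi$. The *data of order $n$* are $b_0,\dots,b_{n-1}$. Knowing them is equivalent to knowing the moments
$$\mu_k=\int_{\mathbb R}\omega^{2k}\,\frac{\Phi(\omega)}{2\pi}\,d\omega,\qquad 0\le k<n .$$

Fix $0<\theta<\pi/2$, $\gamma>0$ and $M>0$, and put
$$C_\theta=\{z\neq0:\ |\arg z|<\theta\ \text{or}\ |\arg(-z)|<\theta\},\qquad \Omega=C_\theta\cup\{|z|<\gamma\}.$$

**Assumption A.** The reference potential $Q:\mathbb R\to\mathbb R$ is even and $C^1$. As $x\to\infty$, $Q(x)\to+\infty$ and $xQ'(x)/Q(x)\to p>0$.

We fix any increasing positive sequence $\beta_k$ with
$$Q(\beta_k)\sim \mathrm B(\tfrac12,\tfrac p2)\,k,$$
where $\mathrm B$ is the beta function. The Mhaskar–Rakhmanov–Saff numbers of Ref. [1] are such a sequence. We have $\beta_k=k^{1/p+o(1)}$, and therefore $T_n^\nu=n^{1-\nu/p+o(1)}$ when $p>\nu$.

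**Definition 1.** Fix a nonempty compact set $\mathcal I\subset(-1,1)$. Consider all spectral functions
$$\Phi(\omega)/2\pi=|\omega|^\rho e^{-Q(\omega)+h(\omega)},\qquad\rho\in\mathcal I, \tag{1}$$
where $h$ is even, real on $\mathbb R$, analytic in $\Omega$, and satisfies $|h|\le M$ there. The *uncertainty* is
$$\Delta_n=\sup\big(|\rho_1-\rho_2|+|h_1(0)-h_2(0)|\big),$$
where the supremum is over pairs with the same data of order $n$.

Since $\mathcal D=2\pi e^{-Q(0)+h(0)}$, the smallest worst-case error of any estimator of $(\rho,\log\mathcal D)$ lies between $\Delta_n/2$ and $\Delta_n$. We say that $\rho$ is *known* if $\mathcal I$ is a single point. If $Q$ lies in the class $\mathrm{CVSLF}(p,q,\theta,\gamma)$ of Ref. [1], then Cauchy's estimates place every $Q-h$ in that class with any smaller angle.

## IV. A partly screened Coulomb gas

Let $\varphi$ map $\Omega$ conformally onto the unit disk, with $\varphi(0)=0$ and $\varphi'(0)>0$, and set $\tau=\varphi^2$. Even analytic functions in $\Omega$ are exactly the analytic functions of $\tau$ in the disk. For $\mathbf y=(y_1,\dots,y_n)\in(0,\infty)^n$ define
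$$B_y(z)=\frac{\tau(y)-\tau(z)}{1-\tau(y)\tau(z)},\qquad B_{\mathbf y}=\prod_jB_{y_j},\qquad P_{\mathbf y}(z)=\prod_j\Big(1-\frac{z^2}{y_j^2}\Big).$$
Then $P_{\mathbf y}B_{\mathbf y}\ge0$ on $\mathbb R$. Up to a constant, $-\log(P_{\mathbf y}B_{\mathbf y})$ is the potential of charges at $\pm y_j$ with interaction
$$\log\frac1{|x-y|}+g_\Omega(x,y),$$
where $g_\Omega$ is the Green's function of $\Omega$. The first term is the repulsion of Ref. [1]. The second is the same repulsion screened by a conductor on $\partial\Omega$. For a potential $V$, set
$$\Xi_n(V)=\inf_{\mathbf y}\ \sup_{x\ge0}\ \log\big[P_{\mathbf y}(x)B_{\mathbf y}(x)e^{-V(x)}\big].$$

> **Proposition 1.** Under Assumption A, and for known $\rho$,
> $$\log\Delta_n=\Xi_n(Q)+O(\log n).$$

## V. Optimal recovery of the power law and the transport coefficient

> **Theorem 1.** Under Assumption A with $p>\nu$, and whether or not $\rho$ is known,
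> $$\log\frac1{\Delta_n}=\big(A+o(1)\big)\sum_{k=1}^n\Big(\frac{\gamma}{\beta_k}\Big)^{\nu},$$
> where
> $$A=4\,\frac{(2\nu-1)^{\nu-1/2}}{(2\nu+1)^{\nu+1/2}}\left[\frac{\mathrm B(\frac12,\frac p2)}{\mathrm B(\frac12+\frac{p\theta}\pi,\frac p2)}\right]^{\nu/p}.$$

The rate is universal. It is independent of $M$ and $\mathcal I$, and depends on $Q$ only through $p$ and the leading growth of $\beta_k$.

**Example 1.** For $Q=\sqrt{1+\omega^2}$ we may take $\beta_k=\pi k$. With $\theta=\pi/4$, Theorem 1 gives $\log(1/\Delta_n)\sim c\,\gamma^{2/3}n^{1/3}$, where $c=36\cdot7^{-7/6}\,\mathrm B(\frac34,\frac12)^{-2/3}\approx2.08$.

For known $\rho$, the optimal rate is attained by solving one linear system. With $w=|x|^\rho e^{-Q}$ and $0\le j,k<n$, define
$$d_k=\int_{\mathbb R}x^{2k}w\,dx,\qquad \mathsf G_{jk}=\iint_{\mathbb R^2}\frac{x^{2j}y^{2k}\,w(x)w(y)}{1-\tau(x)\tau(y)}\,dx\,dy .$$

> **Corollary 1.** In the setting of Theorem 1 with known $\rho$, the estimator
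> $$\widehat{\mathcal D}_n=2\pi e^{-Q(0)}\,d^{\mathsf T}\mathsf G^{-1}\mu$$
> has worst-case error $\exp[-(A+o(1))(\gamma T_n)^\nu]$.

This estimator does not involve $M$. Its error bound uses only that $e^h$ is bounded and analytic, so it suffices for $e^{-Q}$ to be an envelope in this sense.

## VI. Hydrodynamic tails

Long-time tails produce corrections such as $|\omega|^{1/2}$ in $h$. These destroy analyticity in the disk, but are compatible with analyticity in the cone. To treat them we also require the reference potential to be analytic.

**Assumption B.** $Q$ extends analytically to $\Omega$ and is bounded on bounded subsets. Moreover $zQ'(z)/Q(z)\to p$ as $z\to\infty$ in $C_\theta$, and $p\theta<\pi/2$.

When $p\theta<\pi/2$, the potentials of Ref. [1] satisfy this after an arbitrarily small decrease of $\theta$ and $\gamma$.

**Definition 2.** Fix $|\rho|<1$ and $0<s\le2$. Consider the functions (1) with $h$ even, real on $\mathbb R$, analytic in $C_\theta$, and satisfying
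$$|h(z)|\le M,\qquad |h(z)-h(0)|\le M|z|^s\qquad(z\in C_\theta).$$
Let $\Delta_n^{(s)}$ be the supremum of $|h_1(0)-h_2(0)|$ over pairs with the same data of order $n$.

> **Theorem 2.** Under Assumptions A and B there are constants $c,C>0$ such that, for all $n$,
> $$c\,T_n^{-s}\le\Delta_n^{(s)}\le C\,T_n^{-s}.$$

This theorem does not require $p>\nu$, so it also locates the threshold for recovery.

> **Corollary 2.** In the setting of Theorem 2, the full Lanczos sequence determines $\mathcal D$ throughout the class if and only if $\sum_k\beta_k^{-\nu}=\infty$.

The threshold is therefore at $p=\nu<1$. Within this class, every $p\ge1$ lies strictly inside the recoverable regime.

---

# Supplemental Material

## S1. Conventions and proof overview

Constants $c,C>0$ may change from line to line and do not depend on $n\ge2$. Adding a constant to $Q$ does not change the uncertainties, so we assume $Q\ge1$ on $\mathbb R$. Integrating Assumption A gives $Q(rx)/Q(x)\to r^p$ as $x\to\infty$, together with the Potter bound
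$$Q(rx)\le Cr^{p/2}Q(x)\qquad(r\le1,\ rx\ge c). \tag{S1}$$

Call an even $C^1$ potential $V$ *admissible* if $|V-Q|\le C_0\log(2+|x|)$ and $|V'-Q'|\le C_0$, for a fixed $C_0$. Write $w=x^\rho e^{-V}$. All estimates in Secs. S2 and S3 are uniform over admissible $V$ and $\rho\in\mathcal I$.

Call a real continuous function $f$ *null* if
$$\int_0^\infty x^{2k}f(x)\,w(x)\,dx=0,\qquad 0\le k<n .$$
A nonzero null function changes sign at least $n$ times on $(0,\infty)$. Otherwise a polynomial in $x^2$ of degree below $n$ would match its sign.

For a polynomial $\Pi$ of degree $m$, with norms taken on $[-1,1]$, we use Markov's inequality $\|\Pi'\|\le m^2\|\Pi\|$ and Bernstein's bound $|\Pi(z)|\le(1+2|z|)^m\|\Pi\|$.

Section S2 shows that the extremal null function is a Blaschke product whose zeros nearly minimize $\Xi_n$. Section S3 evaluates $\Xi_n$. Section S4 handles unknown $\rho$ and the linear estimator. Section S5, which is independent of these, proves Theorem 2.

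## S2. The extremal perturbation: proof of Proposition 1

**Lemma S1.** There are points $0<x_1<\dots<x_n$ such that $B_{\mathbf x}$ is null. Every even null function $f$ that is analytic in $\Omega$ with $|f|\le1$ satisfies $|f(0)|\le B_{\mathbf x}(0)$.

*Proof.* We work in the variable $\tau$. Given a unit vector $\mathbf c\in\mathbb R^{n+1}$, the Carathéodory–Fejér theorem gives a unique analytic function of least supremum norm on the disk whose first $n+1$ Taylor coefficients are $\mathbf c$. It is a multiple of a Blaschke product of degree at most $n$.

By uniqueness and normal families, this function is real, odd in $\mathbf c$, and continuous in $\mathbf c$ for locally uniform convergence. The Borsuk–Ulam theorem gives a $\mathbf c$ for which its $n$ moments vanish. It then has $n$ sign changes in $(0,1)$, so it is a multiple of some $B_{\mathbf x}$.

Suppose $|f(0)|>B_{\mathbf x}(0)$, and put $t=B_{\mathbf x}(0)/f(0)$. By Rouché's theorem, $B_{\mathbf x}-tf$ has exactly $n$ zeros in the disk. But it is null and vanishes at $0$, so it has at least $n+1$. ∎

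Write
$$I(\mathbf y)=\int_0^\infty P_{\mathbf y}B_{\mathbf y}\,w\,dx,\qquad N(\mathbf y)=\sup_{x\ge0}P_{\mathbf y}B_{\mathbf y}e^{-V}.$$

**Lemma S2.** There is $R=n^C$ such that the following hold for every $\mathbf y$, with subscripts suppressed.

(a) $\int_0^RPBw\,dx\ge I/2$.

(b) $n^{-C}N\le I\le n^CN$.

(c) If $0\le x\le y_1\le1/n$, then $PBe^{-V}(x)\le n^CN\,(y_1^2-x^2)^2$.

*Proof.* The function
$$E_y(z)=B_y(z)\,\frac{z^2+y^2+4\gamma^2}{y^2-z^2} \tag{S2}$$
and its reciprocal are bounded and analytic in $\Omega$. On $\partial\Omega$ we have $|B_y|=1$, and both the numerator and the denominator have modulus comparable to $y^2+|z|^2$. Hence $c\le|E_y|\le C$ in $\Omega$, uniformly in $y$.

Since $\operatorname{dist}(x,\partial\Omega)\ge c(1+x)$, the gradient estimate for $\log|E_y|$ shows that
$$B=Pe^{D},\qquad |D'(x)|\le Cn/(1+x).$$
Markov's and Bernstein's inequalities give $P(x)^2\le(2+x)^{Cn}\int_1^2P^2$. Therefore $PB(x)\le(2+x)^{Cn}I$ for all $x\ge0$. As $V\ge x^{p/2}-C$, a sufficiently large power $R=n^C$ gives
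$$PBe^{-V}(x)\le I\exp(-x^{p/2}/2),\qquad x\ge R .$$
This proves (a), and hence $I\le n^CN$.

If $x_0\le R$, then $D-V$ varies by at most $1$ on an interval $[x_0,x_0+n^{-C}]$. By Markov's inequality, $|P|\ge|P(x_0)|/2$ on a subinterval of length $n^{-C'}$. Integrating over it gives $PBe^{-V}(x_0)\le n^CI$, which completes (b).

For (c), $D-V$ varies by $O(1)$ on $[-1/n,1/n]$. On this interval $|P(x)/(y_1^2-x^2)|\le\frac12\max|P''|\le n^C\max|P|$. ∎

**Lemma S3.** The points of Lemma S1 satisfy $x_1\ge n^{-C}$ and
$$\log B_{\mathbf x}(0)=\Xi_n(V)+O(\log n).$$

*Proof.* Let $P,B,I,N$ refer to $\mathbf x$.

*Lower bound.* The function $P/(x_1^2-x^2)$ is an even polynomial of degree $2n-2$, so $\int_0^\infty PBw/(x_1^2-x^2)\,dx=0$. With Lemma S2(a), this gives
$$\int_0^{x_1}\frac{PBw}{x_1^2-x^2}\,dx=\frac12\int_0^\infty\frac{PBw}{|x_1^2-x^2|}\,dx\ge\frac{I}{4(R^2+x_1^2)}.$$
If $x_1\le1/n$, the left side is at most $n^CIx_1^{3+\rho}$ by Lemma S2(b,c). Thus $x_1\ge n^{-C}$.

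Every factor of $P$ and $B$ is nonnegative and decreasing on $[0,x_1]$, so the left side is also at most $CB(0)/x_1^2$. Hence $B(0)\ge n^{-C}I\ge n^{-C}e^{\Xi_n}$.

*Upper bound.* Let $\tilde P,\tilde B,\tilde I,\tilde N$ refer to an arbitrary $\mathbf y$. The quotient $[P(z)\tilde P(x)-\tilde P(z)P(x)]/(x^2-z^2)$ is an even polynomial in $x$ of degree below $2n$. For nonreal $z$ it follows that
$$\frac{\tilde P(z)}{P(z)}\int_0^\infty\frac{PBw}{x^2-z^2}\,dx=\int_0^\infty\frac{\tilde PBw}{x^2-z^2}\,dx .$$
Take $z\notin C_\theta\cup\{0\}$. The numbers $x^2-z^2$ then lie in a sector of opening at most $\pi-2\theta$, and $|x^2-z^2|\asymp x^2+|z|^2$. So the first integral has modulus at least $cI/(R^2+|z|^2)$, and
$$\Big|\frac{\tilde P(z)}{P(z)}\Big|\le C\Big(1+\frac{R^2}{|z|^2}\Big)\frac1I\int_0^\infty|\tilde PB|\,w\,dx. \tag{S3}$$

Let $K=\sup_{\partial\Omega}|\tilde P/P|<\infty$. The function $\tilde PB/(P\tilde B)$ is bounded and analytic in $\Omega$, so its modulus is at most $K$. On the real line this says $(\tilde PB)^2\le K\,(PB)(\tilde P\tilde B)$. By Cauchy–Schwarz, the integral in (S3) is at most $(KI\tilde I)^{1/2}$.

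Taking the supremum of (S3) over $\partial\Omega$ now gives $K\le n^C\tilde I/I$. Next apply (S3) at $z=ix_1/n$, where $|\tilde P|\ge1$ and $|P|\le2$. This gives $1\le n^C\tilde I/I$. Therefore
$$B(0)\le CN\le n^CI\le n^C\tilde I\le n^C\tilde N,$$
and we take the infimum over $\mathbf y$. ∎

*Proof of Proposition 1.* Take $V=Q$ and $\varepsilon=1-e^{-M}$. The choices $h=0$ and $h=\log(1+\varepsilon B_{\mathbf x})$ are both allowed and give the same data. Hence, for every $\mathcal I$,
$$\Delta_n\ge cB_{\mathbf x}(0). \tag{S4}$$
If $\rho$ is known and two members of the class have the same data, then $e^{h_1}-e^{h_2}$ is null and bounded by $2e^M$. Lemma S1 gives $\Delta_n\le CB_{\mathbf x}(0)$, and Lemma S3 finishes the proof. ∎

## S3. Detailed analysis of the screened gas

### A. Equilibrium on an interval

**Lemma S4.** For each $a>0$ there is an even probability measure $\varpi_a$ on $[-a,a]$, together with continuous nonnegative functions $U_a$ on $\mathbb C$ and $W_a$ on $\Omega$, such that
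$$\int\log\Big|1-\frac{z^2}{y^2}\Big|\,d\varpi_a(y)=2U_a(z)-2U_a(0),\qquad \int\log|B_y(z)|\,d\varpi_a(y)=-2W_a(z).$$
The function $\phi_a=U_a-W_a$ is nonnegative and vanishes on $[-a,a]$. For $a$ bounded away from zero, $\phi_a(x)\le C+\log(x/a)$ when $x\ge a$, and $\varpi_a$ gives mass at most $C\sqrt{ar}$ to any interval of length $r$.

*Proof.* Put $z=\frac a2(t+1/t)$ and
$$\mathcal R_a=\{|t|\le1\}\cup\{|t|>1:\ z\in\Omega\}.$$
This domain is simply connected. Let $\Gamma_a$ be its Green's function with pole at $0$. Taking the root with $|t|\le1$, define $U_a(z)=\Gamma_a(t)$ and $W_a(z)=\Gamma_a(1/t)$. Both are even in $z$.

Conjugation symmetry gives $U_a=W_a$ on $[-a,a]$. The sum $U_a+W_a$ is symmetric under $t\mapsto1/t$, so it is harmonic in $\Omega$. The function $W_a$ is bounded and vanishes on $\partial\Omega$. The minimum principle in $\Omega\setminus[-a,a]$ therefore gives $\phi_a\ge0$, and so $\phi_a$ is subharmonic in $\Omega$.

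It follows that $U_a$ is subharmonic in $\mathbb C$. Its Riesz measure $\varpi_a$ has mass one because $U_a=\log|z|+O(1)$ at infinity. The Riesz measure of $W_a$ is $-\varpi_a$, so $W_a=\int g_\Omega(\cdot,y)\,d\varpi_a(y)$. The two identities follow, using $-\log|B_y(z)|=g_\Omega(z,y)+g_\Omega(z,-y)$.

The domains $\mathcal R_a$ decrease with $a$, so $\Gamma_a\le C+\log^+(1/|t|)$ uniformly. This gives the bound on $\phi_a$. The unit circle lies at distance at least $c/a$ from $\partial\mathcal R_a$, so $|\nabla\Gamma_a|\le Ca$ on it. Thus $d\varpi_a\le Ca\,(a^2-y^2)^{-1/2}dy$, which gives the last claim. ∎

### B. The limit of large bandwidth

Put $\alpha=2\theta/\pi=1/\nu-1$, and define
$$J(\xi)=c_\alpha\cosh\xi\,(\coth\xi)^\alpha,\qquad c_\alpha=\frac{\alpha^{\alpha/2}}{(1+\alpha)^{(1+\alpha)/2}},\qquad m_0=2\gamma^\nu\frac{(2\nu-1)^{\nu-1/2}}{(2\nu+1)^{\nu+1/2}} .$$
The minimum of $J$ on $(0,\infty)$ is $1$, attained where $\sinh^2\xi=\alpha$.

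**Lemma S5.** As $a\to\infty$:

(a) $\phi_a(ax)$ tends to the length of $\{\xi>0:J(\xi)<x\}$, locally uniformly in $x\ge1$.

(b) $U_a(0)\sim m_0\,(c_\alpha a)^{-\nu}$.

*Proof.* (a) The domains $\mathcal R_a$ decrease, and the interior of their intersection is
$$\mathcal R=\{|t|<1\}\cup\{|t|\ge1:\ t+1/t\in C_\theta\}.$$
By Carathéodory's kernel theorem, $\Gamma_a$ converges locally uniformly to the Green's function $\Gamma$ of $\mathcal R$.

The map $t\mapsto\frac12(t+1/t)$ sends the fourth-quadrant part of $\mathcal R$ onto the slit sector
$$\{-\theta<\arg z<\pi/2\}\setminus[1,\infty).$$
The function $J$ maps the half-strip $\operatorname{Re}\xi>0$, $0<\operatorname{Im}\xi<\pi/2$ conformally onto the same sector. Indeed, $u=\sinh^2\xi$ ranges over the upper half-plane, and
$$\frac{d\log J}{du}=\frac{u-\alpha}{2u(1+u)}$$
is the Schwarz–Christoffel formula for the corresponding slit strip.

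Thus $e^{-\xi}$ maps this quarter of $\mathcal R$ onto a quarter disk, and it extends by reflection to the Riemann map of $\mathcal R$. Hence $\Gamma=\operatorname{Re}\xi$. For $x>1$, the points $t$ and $1/t$ correspond to the larger and smaller real solutions of $J(\xi)=x$. This proves (a).

(b) Let $\tilde\Omega=\Omega\cup\{\operatorname{Im}z>0\}$, and consider
$$z=i\gamma\,e^{u/\nu}\,\frac{2\nu\tanh u-1}{2\nu\tanh u+1},\qquad \operatorname{Re}u>0,\quad|\operatorname{Im}u|<\pi/2 .$$
This sends the vertical side of the half-strip monotonically onto the circular arc of $\partial\tilde\Omega$, and the horizontal sides monotonically onto its two rays. By the argument principle it is a conformal map onto $\tilde\Omega$. Therefore
$$\mathsf m(z)=2\gamma^\nu\Big(\frac{2\nu-1}{2\nu+1}\Big)^\nu\sinh u$$
maps $\tilde\Omega$ onto the right half-plane, with $\mathsf m(z)\sim(-iz)^\nu$ at infinity. At $z=0$ we have $\tanh u=1/(2\nu)$, so $\mathsf m(0)=m_0$.

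Let $H_a$ equal $U_a$ above the real axis and $W_a$ below it. On $\tilde\Omega\cap\{|z|<a\}$, this is $\Gamma_a$ evaluated at the root with $\operatorname{Im}t<0$. So it is harmonic and uniformly bounded there, and it vanishes on $\partial\tilde\Omega$.

For large $a$, the functions $\eta_a(\zeta)=H_a(\mathsf m^{-1}(a^\nu\zeta))$ therefore extend by odd reflection to uniformly bounded harmonic functions on $|\zeta|<1/2$. For $\operatorname{Re}\zeta>0$ they converge to the value of $\Gamma$ over the point $i\zeta^{1/\nu}$. By normal families they converge near $0$, together with their derivatives.

For $r>0$ we have $J(r+i\pi/2)=ic_\alpha\sinh^{1+\alpha}r\,\cosh^{-\alpha}r$. Hence the limit function has derivative $c_\alpha^{-\nu}$ at $0$ along the real axis. Since $\eta_a(0)=0$ and $U_a(0)=\eta_a(a^{-\nu}m_0)$, part (b) follows. ∎

### C. Evaluation of $\Xi_n$

**Lemma S6.** If $p>\nu$, then $\Xi_n(V)=-(A+o(1))(\gamma T_n)^\nu$, uniformly over admissible $V$.

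*Proof.* Fix $\lambda>0$, put $a_j=\lambda\beta_j$, and define
$$\tilde Q(x)=2\sum_{j\ge1}\phi_{a_j}(x),\qquad \Sigma_n=2\sum_{j\le n}U_{a_j}(0).$$
By Lemma S5(b),
$$\Sigma_n\sim2m_0(c_\alpha\lambda)^{-\nu}T_n^\nu. \tag{S5}$$

*Matching the potential.* As $x\to\infty$, the measures $Q(x)^{-1}\sum_j\delta_{a_j/x}$ converge weakly on $[0,1]$ to $\lambda^{-p}\,\mathrm B(\frac12,\frac p2)^{-1}d(r^p)$. By (S1), they give mass at most $Cr^{p/2}$ to $[0,r]$. Together with the logarithmic bound on $\phi_a$, this makes the terms with small $a_j/x$ negligible. Lemma S5(a) and Fubini's theorem then give
$$\lim_{x\to\infty}\frac{\tilde Q(x)}{Q(x)}=\frac{2\int_0^\infty J^{-p}\,d\xi}{\lambda^p\,\mathrm B(\frac12,\frac p2)}=\Big(\frac{\lambda_*}\lambda\Big)^p,\qquad (c_\alpha\lambda_*)^p=\frac{\mathrm B(\frac{1+p\alpha}2,\frac p2)}{\mathrm B(\frac12,\frac p2)} .$$
Consequently $\tilde Q\ge V-C$ if $\lambda<\lambda_*$, and $\tilde Q\le V+C$ if $\lambda>\lambda_*$.

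*Lower bound.* Take $\lambda<\lambda_*$ and any $\mathbf y$. Set
$$u=2\sum_{j\le n}U_{a_j}-\Sigma_n-\log|P_{\mathbf y}|,\qquad v=-2\sum_{j\le n}W_{a_j}-\log|B_{\mathbf y}| .$$
The even function $u$ is lower semicontinuous on the sphere. It is superharmonic off $[-a_n,a_n]$, including at infinity. So it attains its minimum at some $x_*\in[0,a_n]$, and $u(x_*)\le u(0)=0$.

The difference $u-v$ is bounded and harmonic in $\Omega$, with boundary values $u\ge u(x_*)$. Evaluating it at $x_*$ gives $v(x_*)\le0$. Hence $(u+v)(x_*)\le0$, which says
$$\log(P_{\mathbf y}B_{\mathbf y})(x_*)\ge\tilde Q(x_*)-\Sigma_n .$$
Thus $\Xi_n(V)\ge-\Sigma_n-C$.

*Upper bound.* Take $\lambda>\lambda_*$. Let $\sigma$ be the image of $\sum_{j\le n+1}\varpi_{a_j}$ under $y\mapsto|y|$, and put $\ell(x,y)=\log[(1-x^2/y^2)B_y(x)]$. Lemma S4 gives
$$\int\ell(x,y)\,d\sigma(y)\le\tilde Q(x)-\Sigma_{n+1}.$$
Choose $y_1<\dots<y_n$ dividing $[0,a_{n+1}]$ into $n+1$ cells of unit mass. Given $x\ge0$, let $\mathcal C$ be the cell containing $x$, or the last cell if $x>a_{n+1}$.

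The function $y\mapsto\ell(x,y)$ decreases on $(0,x)$ and increases on $(x,\infty)$. Comparing each $y_j$ with the adjacent cell on the side away from $x$ gives
$$\sum_j\ell(x,y_j)\le\int\ell\,d\sigma-\int_{\mathcal C}\ell\,d\sigma .$$
By (S2), $e^{\ell(x,y)}\ge n^{-C}\min(1,|x-y|)^2$ for $y\le a_{n+1}$. The mass bound in Lemma S4 then yields
$$-\int_{\mathcal C}\ell\,d\sigma\le C\log n+2\int_0^1\min(1,n^Cr^{1/2})\,\frac{dr}r\le C\log n .$$
Thus $\Xi_n(V)\le-\Sigma_n+C\log n$.

Since $p>\nu$, we have $\log n=o(T_n^\nu)$. Let $n\to\infty$ in (S5), and then let $\lambda\to\lambda_*$ from each side. The lemma follows because $2m_0(c_\alpha\lambda_*)^{-\nu}=A\gamma^\nu$. ∎

## S4. Proofs of Theorem 1 and Corollary 1

### A. Unknown exponent

The lower bound on $\Delta_n$ follows from (S4) and Lemmas S3 and S6. For pairs with equal exponents, the upper bound follows from Sec. S2 and Lemma S6. It remains to treat two members with the same data and $\delta=(\rho_2-\rho_1)/2>0$. Note that $\delta\le1-c$.

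The function $\kappa(z)=z^2/\tau(z)$ is even, analytic, and positive on $\mathbb R$. Schwarz's lemma gives $|\kappa|\ge\gamma^2$, and the potential $V=Q-\delta\log\kappa$ is admissible. Equality of the data says that
$$f=\tau^\delta e^{h_2}-\kappa^{-\delta}e^{h_1}$$
is null for $w=x^{\rho_1}e^{-V}$. As a function of $\tau$, it is analytic in the disk slit along $(-1,0]$, and $|f|\le m/2$ for a constant $m$. Let $B=B_{\mathbf x}$ be the Blaschke product of Lemma S1 for this weight.

*Step 1: omitted values.* Let $t$ be real with $0<|t|\le1/m$, and assume $B(0)\ne tf(0)$. We count the zeros of $B-tf$ in the slit disk.

Along a circle of radius close to $1$, its argument increases by less than $2\pi n+\pi$. On each edge of the slit its imaginary part has a fixed nonzero sign, so each edge contributes at most $\pi$. There are therefore at most $n+1$ zeros.

At least $n$ of them lie in $(0,1)$, since $B-tf$ is null. Nonreal zeros come in conjugate pairs, so there are none. Hence, on the upper half-disk, $f/(mB)$ omits $(-\infty,-1]\cup[1,\infty)$. The one excluded value of $t$ is covered by the open mapping theorem.

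*Step 2: a majorant.* We can therefore write $f/(mB)=\sin\Psi$ with $|\operatorname{Re}\Psi|<\pi/2$. Then $|\Psi'|$ is at most a constant divided by the distance to the boundary of the half-disk.

At $\tau_0=i(1-1/n)$, each factor of $B$ has modulus at least $1-1/n$. So $|B(\tau_0)|\ge1/4$ and $|\Psi(\tau_0)|\le C$. Integrating $\Psi'$ from $\tau_0$, and using conjugation symmetry, gives
$$|f(\tau)|\le(n/|\operatorname{Im}\tau|)^C\,|B(\tau)|,\qquad|\tau|\le1/2 .$$
Put $r=\tau(x_1)/n$, which is at least $n^{-C}$ by Lemma S3. For $|\tau|\le r$ we have $|B(\tau)|\le CB(0)$, and hence
$$|f(\tau)|\le(n/|\operatorname{Im}\tau|)^C\,B(0). \tag{S6}$$

*Step 3: the jump.* Let $S=\sin\pi\delta$. Continue $f$ from above to a function $f_+$ on the disk $|\tau+r/2|\le r/4$. In the lower half of this disk, $|f_+-f|\le CS$. At the center, $|f_+|\ge|\operatorname{Im}f_+|\ge crS$.

The mean of $\log(1/|\operatorname{Im}\tau|)$ over the boundary circle is $O(\log n)$. Subharmonicity of $\log|f_+|$ and (S6) give
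$$crS\le n^C\sqrt{B(0)\,\big(B(0)+S\big)} .$$
Therefore $\delta\le CS\le n^CB(0)$.

On $|\tau|=r$ we have $|\tau^\delta-1|\le C\delta\log n$. So $e^{h_2}-\kappa^{-\delta}e^{h_1}$, which is analytic in the whole disk, also satisfies (S6) on that circle. By subharmonicity, its modulus at $0$ is at most $n^CB(0)$. Thus
$$|\rho_1-\rho_2|+|h_1(0)-h_2(0)|\le n^CB(0).$$
Lemmas S3 and S6 complete the proof of Theorem 1. ∎

### B. The linear estimator

Write $e^h=\sum_mc_m\tau^m$, so that $\|\mathbf c\|_{\ell^2}\le e^M$. The data give $\mathsf A\mathbf c=\mu$, where
$$\mathsf A_{km}=\int_{\mathbb R}x^{2k}\,\tau(x)^m\,|x|^\rho e^{-Q}\,dx .$$
The hyperbolic distance in $\Omega$ from $0$ to $x>0$ is $O(\log(2+x))$, so $1-\tau(x)\ge(2+x)^{-C}$. Hence $\mathsf G=\mathsf A\mathsf A^{\mathsf T}$ is finite. It is invertible because, by Weierstrass's theorem, no nonzero even polynomial is orthogonal to every $\tau^m$.

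The number $d^{\mathsf T}\mathsf G^{-1}\mu$ is the zeroth entry of $\hat{\mathbf c}=\mathsf A^{\mathsf T}\mathsf G^{-1}\mu$. The difference $\mathbf c-\hat{\mathbf c}$ is the orthogonal projection of $\mathbf c$ onto $\ker\mathsf A$. So $f=\sum_m(c_m-\hat c_m)\tau^m$ is null, and its norm in the Hardy space $H^2$ is at most $e^M$.

Let $F$ be the outer function with boundary modulus $\max(1,|f|)$ and $F(0)>0$. Then $|f/F|\le1$, and $1\le|F(\tau)|\le C(1-|\tau|)^{-1/2}$. These bounds and the gradient estimate for the nonnegative harmonic function $\log|F|$ show that $V=Q-\log F$ is admissible.

The function $f/F$ is null for this potential. Lemmas S1, S3 and S6 give $|f(0)|\le\exp[-(A+o(1))(\gamma T_n)^\nu]$. Theorem 1 supplies the matching lower bound. ∎

## S5. Hydrodynamic tails: proof of Theorem 2

Assumption B gives $Q(re^{i\phi})\sim e^{ip\phi}Q(r)$, uniformly for $|\phi|<\theta$. After adding a constant to $Q$, we may therefore assume
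$$\operatorname{Re}Q(z)\asymp|Q(z)|\asymp Q(|z|),\qquad z\in\Omega .$$
Write $T=T_n$ and $\mathcal N(r)=\#\{j\le n:\beta_j\le r\}$, so that $1+\mathcal N(r)\asymp\min(Q(r),n)$. Let $\mathcal S$ be the sector $-\theta<\arg z<\pi+\theta$. The variable $\zeta=(-iz)^\nu$ maps $\mathcal S$ onto the right half-plane.

### A. Upper bound

Take two members with the same data, and let $\epsilon=|h_1(0)-h_2(0)|$. We may assume that $\epsilon\ge T^{-s}$ and that $T$ exceeds any fixed constant. In the sector $|\arg z|<\theta$, put
$$f(z)=\epsilon^{-1}z^\rho e^{-Q}\big(e^{h_1}-e^{h_2}\big),\qquad v(r)=r^\rho(1+T^2r^2).$$
Then $|f(z)|\le Cv(|z|)e^{-cQ(|z|)}$, and $\int_0^\infty x^{2k}f\,dx=0$ for $k<n$. Define
$$F(z)=\int_0^\infty\frac{2z\,f(x)}{x^2-z^2}\,dx,\qquad\operatorname{Im}z>0 .$$

This function continues analytically to $\mathcal S$. By symmetry it suffices to consider $\arg z\le\pi/2$.

- For $0\le\arg z\le\pi/2$, we integrate along $\arg x=-\theta/2$.
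- For $-\theta<\arg z\le0$, we integrate along $\arg x=\theta/2$ and add $2\pi if(z)$.

In both cases $|x^2-z^2|\asymp|x|^2+|z|^2$ on the contour. On the positive axis, $\operatorname{Im}F=\pi f$.

*Step 1: a global bound.* Let $F_1=2\int_0^\infty f/(x^2+T^{-2})\,dx$ and $\Lambda=|F_1|T^{\rho-1}$. We use the identity
$$\frac1{x^2-z^2}=\frac1{x^2+T^{-2}}+\frac{z^2+T^{-2}}{(x^2+T^{-2})(x^2-z^2)}$$
and $\int_0^\infty r^\rho(r^2+|z|^2)^{-1}dr=C|z|^{\rho-1}$. These give, throughout $\mathcal S$,
$$|F(z)-F_1z|\le Cv(|z|),\qquad|F(z)|\le C(1+\Lambda)\,v(|z|). \tag{S7}$$

*Step 2: decay for $|z|\ge1$.* The vanishing moments let us insert a factor $(x/z)^{2k}$ in the integral, for any $k\le n$. Choose $k=\lfloor c'\min(Q(|z|),n)\rfloor$ with $c'$ small. Then
$$(r/|z|)^{2k}e^{-cQ(r)/2}\le4^{-k}\qquad\text{for all }r\ge0 .$$
This is immediate for $r\le|z|/2$, and follows from (S1) otherwise. Hence $|F(z)|\le Cv(|z|)e^{-c\mathcal N(|z|)}$ for $|z|\ge1$.

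*Step 3: decay near the origin.* Divide $F$ by $(-iz)^\rho(1+T^\nu\zeta)^{2/\nu}$, whose modulus is comparable to $v(|z|)$. By Steps 1 and 2, the quotient is analytic in $\operatorname{Re}\zeta>0$ and bounded by $C(1+\Lambda)e^{-c\mathcal N(|z|)}$.

If $|z|\le1$ and $\operatorname{Im}z\ge0$, the boundary set $\{|\zeta'|\ge\beta_j^\nu\}$ has harmonic measure at least $c(|z|/\beta_j)^\nu$ at $\zeta$. Summing over $j$ in the Poisson inequality gives, for these $z$,
$$|F(z)|\le C(1+\Lambda)\,v(|z|)\,e^{-c(T|z|)^\nu}. \tag{S8}$$

*Step 4: conclusion.* At $z=iL/T$ with $L\ge1$, (S7) and (S8) give
$$\Lambda L\le CL^{\rho+2}\big[1+(1+\Lambda)e^{-cL^\nu}\big].$$
Choosing $L$ large and fixed yields $\Lambda\le C$. Now apply (S8) at $x=L'/T$. For $L'$ large and fixed,
$$|h_1(x)-h_2(x)|\le C\epsilon\,(1+L'^2)\,e^{-cL'^\nu}\le\epsilon/2 .$$
The Hölder condition gives $\epsilon\le\epsilon/2+2M(L'/T)^s$, which is the upper bound. ∎

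### B. Lower bound

For large $n$ we construct an even null function $H$ for the weight $x^\rho e^{-Q}$. It will be analytic in $C_\theta$ and satisfy
$$|H|\le C,\qquad H(0)\ge c,\qquad|H(z)-H(0)|\le C(T|z|)^s. \tag{S9}$$
Since $T\ge1/\beta_1$, the choices $h=0$ and $h=\log(1+c'T^{-s}H)$ are then allowed for a small $c'$. They have the same data, which proves the bound. The finitely many remaining $n$ follow because $\Delta_n^{(s)}$ is nonincreasing.

The construction uses two large integers, chosen in the order $K$, then $L$.

*Step 1: vanishing moments.* On $\mathcal S$ define
$$F_0(z)=\prod_{j\le n}\big(1+(-iz/\beta_j)^\nu\big)^{-L},\qquad F=1-(1-F_0)^4 .$$
Then
$$|F|\le15|F_0|\le15\prod_{j\le n}\big(1+(|z|/\beta_j)^{2\nu}\big)^{-L/2}.$$
Also $|1-F_0|\le L(T|z|)^\nu$. Since $4\nu>2\ge s$, this gives $|1-F|\le C(T|z|)^s$.

For $|\arg z|<\theta$ put
$$g(z)=e^{-i\pi\rho/2}F(z)+e^{i\pi\rho/2}F(-z).$$
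This is real on the positive axis, and $g(0)=2\cos(\pi\rho/2)>0$. If $L\nu\ge3$, closing the contour in the upper half-plane gives
$$\int_0^\infty x^{2k+\rho}g\,dx=\int_{\mathbb R}x^{2k}(-ix)^\rho F\,dx=0,\qquad k<n. \tag{S10}$$

*Step 2: restoring the tail.* Let $m=Kn$ and
$$\chi=e^{-2Q}\sum_{j<m}\frac{(2Q)^j}{j!}.$$
On the real line, $0\le1-\chi\le\min\big(1,(2Q)^m/m!\big)$. In $\Omega$ we have $\operatorname{Re}Q\ge c|Q|$ and $\sum_{j<m}|2Q|^j/j!\le(2/c)^me^{c|Q|}$. Therefore
$$|\chi e^Q|\le\min\big(e^{2|Q|},C^m\big)\le\exp\big[C_K\big(1+\mathcal N(|z|)\big)\big].$$
Since $|g(z)|\le30\cdot2^{-L\mathcal N(|z|)/2}$, the function $H_0=g\chi e^Q$ is uniformly bounded once $L$ is large.

The factor $\chi e^Q$ is even, analytic and uniformly bounded in $|z|<\gamma$, and it is at least $e^{-Q(0)}$ at the origin. So $H_0$, extended evenly, satisfies (S9).

*Step 3: correcting the moments.* Let $\Pi$ be an even polynomial of degree below $2n$, and let $\|\Pi\|$ be its maximum modulus on $[0,\beta_n]$. By (S10),
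$$\int_0^\infty\Pi H_0\,x^\rho e^{-Q}dx=-\int_0^\infty\Pi\,g\,(1-\chi)\,x^\rho dx .$$
For $x\le\beta_n$ we have $Q\le Cn$, so $1-\chi\le e^{-Kn}$ when $K$ is large. For $x=u\beta_n$ with $u\ge1$, Bernstein's bound gives $|\Pi g|\le30\|\Pi\|(1+u)^{(4-L/2)n}$. For large $L$ it follows that
$$\Big|\int_0^\infty\Pi H_0\,x^\rho e^{-Q}dx\Big|\le e^{(C-K)n}\|\Pi\|, \tag{S11}$$
with $C$ independent of $K$ and $L$.

Let $\Pi_0$ be the unique even polynomial of degree below $2n$ for which $H=H_0-\Pi_0e^{-Q}$ is null. Markov's inequality and $Q\le Cn$ on $[0,\beta_n]$ give
$$\int_0^\infty\Pi_0^2\,x^\rho e^{-2Q}dx\ge e^{-Cn}\|\Pi_0\|^2 .$$
Taking $\Pi=\Pi_0$ in (S11), we obtain $\|\Pi_0\|\le e^{(C-K)n}$. By Bernstein's bound and (S1), throughout $\Omega$,
$$|\Pi_0e^{-Q}|\le\|\Pi_0\|\,(1+2|z|/\beta_n)^{2n}e^{-cQ(|z|)}\le e^{(C-K)n},$$
with $C$ still independent of $K$ and $L$.

For large $K$, the correction is therefore an even analytic function in $\Omega$ of size at most $e^{-n}$. Subtracting it preserves (S9). This completes the proof of Theorem 2. ∎

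### C. Proof of Corollary 2

If $T_n\to\infty$, the upper bound in Theorem 2 gives uniqueness of $\mathcal D$.

If $T_n$ stays bounded, the functions $h$ constructed above satisfy $h(0)\ge c$ for all large $n$. They form a normal family in $C_\theta$ and obey a common Hölder bound at the origin. A subsequential limit therefore belongs to the class and has $h(0)\ge c$. By dominated convergence, it has the same moments of every order as $h=0$. ∎
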